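# Global Optimality of Quartically-Regularized Cubic Polynomials Has No Semidefinite Characterization, Already at Tensor Rank Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Global minimizers of a regularized quadratic model are characterized by one linear matrix inequality (LMI). For the third-order (AR3) model, Cartis and Zhu gave a necessary LMI and a sufficient LMI, with a gap between them. We prove that this gap cannot be closed, whatever the size of the matrices and the number of auxiliary variables.

In all sufficiently large dimensions, an exact LMI characterization can exist only if the cubic term is $\ell_0(s)\|s\|^2+\ell_1(s)\ell_2(s)\ell_3(s)$ for real linear forms $\ell_i$. There is none for $s_1^3+s_2^3$ in 19 variables, and none for a diagonal tensor with at least two nonzero entries in 36 or more variables. For the same tensors, no semidefinite relaxation is exact for all gradients and Hessians, and no fixed sum-of-squares multiplier suffices. The results hold for each fixed tensor and each regularization weight, and use no complexity-theoretic assumption. We also derive an obstruction for models of every higher order.

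## 1 Introduction and Problem Set-up

Each iteration of third-order adaptive regularization [3, 6] approximately minimizes

$$
m_3(s)=f_0+g^Ts+\tfrac12H[s]^2+\tfrac16T[s]^3+\tfrac{\sigma}{4}\|s\|^4,\qquad s\in\mathbb R^n, \tag{AR3 Model}
$$

where $H$ and $T$ are symmetric and $\sigma>0$. We use the Euclidean norm. A weighted norm $\|s\|_W$ reduces to it through the variables $W^{1/2}s$.

If $T=0$, a stationary point $s_*$ is a global minimizer exactly when $H+\sigma\|s_*\|^2I\succeq0$ [6, Thm 8.2.8]. Conditions of this kind underlie the standard trust-region and cubic regularization solvers [6, 13].

Cartis and Zhu [7] sought an analogue for $T\ne0$, with particular attention to low-rank and diagonal tensors. Let $\Lambda$ be the norm of $T$ and $G=H+\frac23T[s_*]+\sigma\|s_*\|^2I$. Their conditions are

$$
\text{necessary: } G\succeq-\tfrac{\Lambda}{3}\|s_*\|I,\qquad
\text{sufficient: } G\succeq\Big(\tfrac{\Lambda}{3}\|s_*\|+\tfrac{\Lambda^2}{18\sigma}\Big)I. \tag{1}
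$$

Sums of squares (SoS) provide larger LMIs with auxiliary variables. Ahmadi, Chaudhry and Zhang [1] use them for sufficiently regularized, locally convex models. Cartis and Zhu [8] prove that $m_3-\min m_3$ is SoS when $g\neq0$ and $\sigma$ is large relative to the data; see also [9]. They prove the same for all $g,H,\sigma$ when $T[s]^3=\ell(s)\|s\|^2$, and they raise the question of which data give exactness for every $\sigma$. A tight semidefinite relaxation is also known when the tensor term is replaced by a multiple of $\|s\|^3$ [18].

This leaves a basic question: for which tensors does *some* LMI characterize global optimality? To state it precisely, fix $T,\sigma,s_*$. Stationarity determines $g$ as an affine function of $H$. With this choice of $g$, let

$$
\mathcal H(T,\sigma,s_*)=\{H:\ s_*\text{ is a global minimizer of }m_3\}.
$$

**Definition 1.1.** An *LMI set*, or spectrahedral shadow, is an affine image of $\{z:\mathcal A(z)\succeq0\}$, where $\mathcal A$ is an affine map into the symmetric matrices of some finite size.

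The conditions in (1) define LMI sets of Hessians, as do SoS certificates of any fixed degree. We allow the LMI to depend on $T$, $\sigma$ and $s_*$ in any way.

**Definition 1.2.** A tensor $T$ is *exceptional* if
$$
T[s]^3=\ell_0(s)\|s\|^2+\ell_1(s)\ell_2(s)\ell_3(s)
$$
for real linear forms $\ell_0,\dots,\ell_3$, which may vanish or be dependent.

**Theorem 1.1 (No Exact Matrix Inequality).** *There is an absolute constant $n_0$ with the following property. Suppose that either*

*(a) $n\ge n_0$ and $T$ is not exceptional, or*

*(b) $T[s]^3=\sum_{k=1}^P(a_k^Ts)^3$, where the $a_k$ are linearly independent, $P\ge2$ and $n\ge18+\lceil P/2\rceil$.*

*Then, for every $\sigma>0$ and every $s_*$ outside an affine subspace of codimension 17, the set $\mathcal H(T,\sigma,s_*)$ is not the closure of a finite union of LMI sets.*

Our contributions are as follows.

1. We show that the gap in (1) is unavoidable outside a family with $4n$ parameters, in a space of about $n^3/6$ dimensions. Any finite collection of sufficient LMI conditions misses a nonempty open set of Hessians for which $s_*$ is globally optimal.
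2. Part (b) covers the low-rank and diagonal models of [7] for all ranks $P\ge2$ and all weighted norms once $n\ge36$. This holds even though global optimality can be tested in polynomial time at fixed rank.
3. We rule out exact semidefinite relaxations and uniform SoS multipliers for the same tensors, and extend the obstruction to higher orders.

The passage from LMI sets to local sums of squares is due to Scheiderer [17]; see also [5, 10, 11]. The rescaling argument goes back to Reznick [16]. These methods apply most directly when enough coefficients vary to contain every rescaling of a nonnegative polynomial that is not SoS. Here only the quadratic part varies, and the tensor may involve just two linear forms. Our main construction produces the required rescalings along a curved surface of nearly minimal points.

Section 2 gives an exact nonlinear optimality condition and the tools for ruling out LMIs. Section 3 contains the construction and proves part (b). Section 4 proves part (a). Section 5 treats relaxations and higher-order models, and Section 6 states what remains open.

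## 2 Global Optimality Conditions for the AR3 Model

### 2.1 A Necessary and Sufficient Condition

**Lemma 2.1.** *A stationary point $s_*$ is a global minimizer of $m_3$ if and only if*

$$
\frac\sigma2\nabla^2m_3(s_*)[v]^2\ \ge\ \varphi(v):=\left(\frac{T[v]^3}{6\|v\|^2}+\sigma s_*^Tv\right)^2\qquad\text{for all }v\ne0. \tag{2}
$$

*Proof.* Expanding at $s_*$, as in [7, Lemma 2.1], gives

$$
\frac{m_3(s_*+\tau v)-m_3(s_*)}{\tau^2}
=\tfrac12\nabla^2m_3(s_*)[v]^2+\tau\Big(\tfrac16T[v]^3+\sigma s_*^Tv\|v\|^2\Big)+\tfrac\sigma4\tau^2\|v\|^4 .
$$

This quadratic in $\tau$ is nonnegative exactly when its discriminant is nonpositive, which is (2). ∎

The matrix $\nabla^2m_3(s_*)-H$ does not depend on $H$. Hence $\mathcal H(T,\sigma,s_*)$ is affinely isomorphic to

$$
\mathcal K=\{\text{quadratic forms }Q:\ Q\ge\varphi\text{ on the unit sphere}\}.
$$

This set is closed and convex, and has nonempty interior.

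**Remark 2.1.** If $T[v]^3=6(b^Tv)\|v\|^2$, then (2) is the LMI
$$
\nabla^2m_3(s_*)\succeq\tfrac2\sigma(b+\sigma s_*)(b+\sigma s_*)^T.
$$
This is the exact case found in [8].

### 2.2 What a Matrix Inequality Would Imply

For functions $h=(h_1,\dots,h_k)$, let $\Sigma(h)$ be the cone of functions $h^T\Gamma h$ with a constant matrix $\Gamma\succeq0$. The next two lemmas are versions of the arguments in [10, 17]. Their proofs are in Appendix A.

**Lemma 2.2 (Uniform Squares).** *Let $F_z$ be semialgebraic functions on a semialgebraic set $\Omega$, depending affinely on $z$. Suppose that $F_z\ge0$ whenever $\mathcal A(z)\succeq0$. Then there is a finite list $h$ of semialgebraic functions on $\Omega$ such that $F_z\in\Sigma(h)$ whenever $\mathcal A(z)\succeq0$.*

**Lemma 2.3 (Limits of Squares).**

*(i) On any set, $\Sigma(h)$ is closed under pointwise limits.*

*(ii) Let $h_1,\dots,h_k$ be real analytic near the origin of $\mathbb R\times\mathbb R^d$. For positive integers $w_1,\dots,w_d$, put*
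$$
h^\varepsilon(X)=h(\varepsilon,\varepsilon^{w_1}X_1,\dots,\varepsilon^{w_d}X_d).
$$
*If $G_\varepsilon\in\Sigma(h^\varepsilon)$ and $G_\varepsilon\to G$ pointwise on $\mathbb R^d$ as $\varepsilon\downarrow0$, then $G$ is a sum of squares of polynomials.*

We also use the standard fact that a semialgebraic function on a Euclidean space or a sphere is real analytic on a dense open subset [4].

## 3 Optimality Conditions for Low-Rank and Diagonal Tensors

**Definition 3.1.** A *rank-two section* of $T$ is a 19-dimensional subspace $E$ on which
$$
T[v]^3=\xi_1(v)^3+\xi_2(v)^3+\ell(v)\|v\|^2,
$$
where $\xi_1,\xi_2,\ell$ are linear forms on $E$ and $\xi_1,\xi_2$ are independent.

A binary cubic with one real root and two nonreal roots is a linear form times a definite quadratic form. Completing the square shows that every such cubic is linearly equivalent to $x^3+2xy^2$. In particular, this holds for $x^3+y^3$.

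### 3.1 A Motzkin-Type Polynomial

Give $X^iZ^j$ the *weight* $i+2j$. Write
$$
\rho(X,Z)=|X|+|Z|^{1/2},\qquad \mathcal I=\{(i,j)\in\mathbb Z_{\ge0}^2:i+2j\le7\}.
$$

**Lemma 3.1.** *For every $\kappa>0$ there are $c>0$ and a polynomial*
$$
M=Z^4+\kappa X^8+\sum_{(i,j)\in\mathcal I}m_{ij}X^iZ^j
$$
*with the following property. Every polynomial $\tilde M$ of weight at most 8 that is sufficiently close to $M$ satisfies $\tilde M\ge c(1+\rho)^8$ and is not SoS.*

*Proof.* We adapt Motzkin's example [14]. With $\alpha=X+1$, put
$$
M_0=Z^4+\alpha^2(\alpha^2-X^2)Z^2+\tfrac1{27}\alpha^2X^6 .
$$
The arithmetic-geometric mean inequality for $Z^4$, $\alpha^4Z^2$ and $\alpha^2X^6/27$ gives $M_0\ge0$. Since $\alpha^2-X^2=2X+1$, the part of weight 8 is $Z^4+X^8/27$.

Suppose that $M_0$ is SoS. The polynomials being squared have weight at most 4, so
$$
M_0=\sum_k\big(a_kZ^2+b_k(X)Z+c_k(X)\big)^2
$$
with constants $a_k$. Setting $Z=0$ shows that each $c_k$ is a constant multiple of $\alpha X^3$. Comparing coefficients of $Z^2$ then gives, for some constant $\gamma$,
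$$
\sum_kb_k^2=\alpha^4-\alpha^2X^2-\gamma\alpha X^3 .
$$
If $\gamma\ne0$, the right side changes sign at $X=-1$. If $\gamma=0$, it is negative at nearby points. Both cases are impossible.

Rescale $X$ so that the coefficient of $X^8$ is $\kappa$, and add a small positive constant. The result $M$ is still not SoS, because the SoS cone is closed. It is strictly positive and its part of weight 8 is positive definite, so $M\ge2c(1+\rho)^8$ for some $c>0$. Small perturbations remain outside the SoS cone and satisfy the bound with $c$. ∎

### 3.2 A Degenerate Model and Its Quadratic Perturbations

For $0\le k\le7$, let $e_k(r)=e^{-r}(-r)^k/k!$. Let $V$ be the 16-dimensional Euclidean space of pairs
$$
f=\Big(\sum_{k=0}^7x_ke_k,\ \sum_{k=0}^7y_ke_k\Big),
$$
with the inner product of $L^2((0,\infty);\mathbb R^2)$. Write $x=x_0$ and $y=y_0$, so that $f(0)=(x,y)$, and put $C(f)=x^3+2xy^2$.

For a quadratic form $Q$, a linear form $L$ and a scalar $\eta$, set $\pi=(Q,L,\eta)$ and

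$$
\Phi_\pi(f)=\|f\|^2Q(f)-L(f)C(f)-\eta\,\frac{C(f)^2}{\|f\|^2},\qquad f\ne0. \tag{3}
$$

This function is even and homogeneous of degree four. In Section 3.3, its nonnegativity becomes condition (2) on a subspace.

**Proposition 3.2.** *There are real analytic maps*
$$
(\varepsilon,u_0,\eta)\mapsto(Q,L),\qquad(\varepsilon,u_0,\eta,t,w)\mapsto\hat f\in V,
$$
*defined near the origin, such that the following hold for all sufficiently small $(u_0,\eta)$.*

*(i) $\Phi_{(Q,L,\eta)}\ge0$ on $V\setminus\{0\}$ for all small $\varepsilon>0$.*

*(ii) As $\varepsilon\downarrow0$, the function $\varepsilon^{-8}\Phi_{(Q,L,\eta)}\big(\hat f(\varepsilon,u_0,\eta,\varepsilon X,\varepsilon^2Z)\big)$ converges pointwise to a polynomial that is not SoS.*

*(iii) The point $a=\hat f(0,u_0,\eta,0,0)$ satisfies $x(a)=1$, $y(a)=u_0$ and $L(a)>0$, where $L$ is taken at $\varepsilon=0$.*

*Proof.* **Step 1: the base model.** Take $\pi_0=(4\|f'\|^2,x,0)$. Define the nilpotent map $S$ on each component by $Se_k=e_{k-1}$ and $Se_0=0$. Then
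$$
f'=-f-Sf,\qquad\langle f,f'\rangle=-\tfrac12(x^2+y^2).
$$
Using $\|f\wedge g\|^2=\|f\|^2\|g\|^2-\langle f,g\rangle^2$, we obtain

$$
\Phi_{\pi_0}(f)=4\|f\|^2\|f'\|^2-(x^2+y^2)^2+y^4=4\|f\wedge Sf\|^2+y^4. \tag{4}
$$

The wedge term is the deficit in Agmon's inequality $|f(0)|^4\le4\|f\|^2\|f'\|^2$. Since $S$ is nilpotent, it vanishes only when $Sf=0$. Thus $\Phi_{\pi_0}$ is nonnegative and vanishes only on the line through $a_0=(e_0,0)$.

**Step 2: reduction to two variables.** On the hyperplane $x=1$, use the coordinates $t=x_1$, $u=y_0$ and
$$
\nu=\big(x_k-t^k\ (2\le k\le7);\ \ y_k-ut^k\ (1\le k\le7)\big)\in\mathbb R^{13}.
$$
The point $a_0$ is the origin. Let $\gamma(t,u)$ be the point with $\nu=0$. Then
$$
S\gamma-t\gamma=-t^8(e_7,ue_7),
$$
so $\gamma\wedge S\gamma=O(t^8)$.

At $t=u=0$, regard $\nu$ as a vector of $V$ with $x_0=x_1=y_0=0$. The quadratic part of (4) is then $\omega(\nu)=4\|a_0\wedge S\nu\|^2$. If $S\nu$ is a multiple of $a_0$, only the coordinates $x_0,x_1,y_0$ of $\nu$ can be nonzero. Hence $\omega$ is positive definite.

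For $(t,u,\pi)$ near $(0,0,\pi_0)$, the function $\Phi_\pi(t,u,\cdot)$ is therefore uniformly strongly convex on a fixed small ball. By the implicit function theorem, it has an interior minimizer $\nu(t,u;\pi)$ there, which depends analytically on its arguments. Put
$$
\psi(t,u;\pi)=\Phi_\pi\big(t,u,\nu(t,u;\pi)\big).
$$
By (4), $\nabla_\nu\Phi_{\pi_0}(t,u,0)=O(t^8)$. Thus $\nu(t,u;\pi_0)=O(t^8)$.

**Step 3: all coefficients of weight at most 7 can be varied.** Since $\nabla_\nu\Phi_\pi$ vanishes at the minimizer, the derivative of $\psi$ at $\pi_0$ in the direction $(\dot Q,\dot L,0)$ is

$$
(1+u^2)\,b(t)\,\dot Q(\gamma)-(1+2u^2)\,\dot L(\gamma)+O(t^8),\qquad b(t)=\Big\|\sum_kt^ke_k\Big\|^2>0. \tag{5}
$$

Work modulo the monomials in $(t,u)$ of weight at least 8, which include $t^8$ and $u^4$. On $\gamma$ we have $x_i=t^i$ and $y_i=ut^i$, and $b(t)$ is invertible modulo $t^8$.

Taking combinations of $\dot Q=x_0x_i,\ x_0y_i,\ y_0y_i$, we find that (5) attains
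$$
(1+u^2)t^iu^j\qquad(i\le7,\ j\le2).
$$
Taking $\dot L=-y_i$, we also obtain $(1+2u^2)t^iu$. Combining this with the case $j=1$ gives $t^iu$ and $t^iu^3$. The case $j=2$ gives $t^iu^2$, and the case $j=0$ then gives $t^i$.

Hence the map from $(Q,L)$ to the Taylor coefficients of $\psi$ indexed by $\mathcal I$ has surjective derivative at $\pi_0$.

**Step 4: a definite leading part.** Put $\pi_1=(4\|f'\|^2+\delta x_4^2,x,0)$. Fix $\delta>0$ so small that $\psi$ is defined near $\pi_1$ and the surjectivity in Step 3 persists. The function $\Phi_{\pi_1}$ is still positive off the line through $a_0$.

Write $x_4=t^4+\nu_4$. Since $\nabla_\nu\Phi_{\pi_1}(t,u,0)=O(t^4)$, we have $\nu(t,u;\pi_1)=O(t^4)$. For $\nu=O(t^4)$, using $\|a_0\|^2=\frac12$,
$$
\Phi_{\pi_1}=u^4+\omega(\nu)+\tfrac\delta2(t^4+\nu_4)^2+O\big(\rho(t,u)^9\big).
$$
The minimizer of the displayed quadratic in $\nu$ is also $O(t^4)$. Therefore

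$$
\psi(t,u;\pi_1)=u^4+\kappa t^8+O(\rho^9),\qquad
\kappa=\min_\nu\Big[\omega(\nu)+\tfrac\delta2(1+\nu_4)^2\Big]>0. \tag{6}
$$

**Step 5: inserting $M$.** Take $M$ from Lemma 3.1 for this $\kappa$. Require that the Taylor coefficient of $t^iw^j$ in $\psi(t,u_0+w;Q,L,\eta)$ be
$$
\varepsilon^{8-i-2j}m_{ij}\qquad\text{for all }(i,j)\in\mathcal I .
$$
By (6), $\pi_1$ solves these equations at $(\varepsilon,u_0,\eta)=0$. Surjectivity and the analytic implicit function theorem give an analytic solution $(Q,L)$ through this point. Write $\pi=(Q,L,\eta)$. Uniformly in small parameters,

$$
\psi(t,u_0+w;\pi)=\varepsilon^8\,\tilde M_{\varepsilon,u_0,\eta}(t/\varepsilon,w/\varepsilon^2)+O\big(\rho(t,w)^9\big). \tag{7}
$$

Here $\tilde M_{\varepsilon,u_0,\eta}$ differs from $M$ only in its coefficients of weight 8. These depend continuously on the parameters, and $\tilde M_{0,0,0}=M$.

By Lemma 3.1, the first term in (7) is at least $c\rho(t,w)^8$. So $\psi\ge0$ when $\rho(t,w)\le\rho_0$, for a constant $\rho_0>0$ independent of the small parameters. Hence, for small $u_0$, we have $\Phi_\pi\ge0$ on a fixed conic neighbourhood of the line through $a_0$. On the rest of the unit sphere, $\Phi_{\pi_1}$ has a positive minimum, so $\Phi_\pi>0$ there for small parameters. This proves (i).

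Let $\hat f$ be the point with coordinates $(t,u_0+w,\nu(t,u_0+w;\pi))$. By (7), the limit in (ii) is $\tilde M_{0,u_0,\eta}$, which is not SoS. Part (iii) follows from the definition of $\hat f$ and from $L(a)=1$ at $u_0=\eta=0$. ∎

### 3.3 The Gap Between Necessary and Sufficient Conditions Cannot Be Closed

Lemma 2.3 needs analytic squares, whereas Lemma 2.2 gives squares that are analytic only on a dense open set. The parameters $u_0$ and $\eta$ let us move the construction into that set.

**Theorem 3.3 (Rank-Two Obstruction).** *If $T$ has a rank-two section, then the conclusion of Theorem 1.1 holds.*

*Proof.* After a linear change of $\xi_1,\xi_2$, on the section $E$ we have

$$
\varphi(v)=\left(\frac{\xi_1(v)^3+2\xi_1(v)\xi_2(v)^2}{\|v\|^2}+\xi_3(v)\right)^2,\qquad
\xi_3(v)=\tfrac16\ell(v)+\sigma s_*^Tv. \tag{8}
$$

The forms $\xi_1,\xi_2,\xi_3$ are independent on $E$ unless $s_*$ lies in an affine subspace of codimension 17. Assume that they are independent.

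Suppose that $\mathcal K$ is the closure of a finite union of LMI sets. Apply Lemma 2.2 to each set, join the resulting lists, and use Lemma 2.3(i). We obtain semialgebraic functions $h$ on the unit sphere with
$$
Q-\varphi\in\Sigma(h)\qquad\text{for every }Q\in\mathcal K.
$$

**Step 1: passing to subspaces.** Let $\tilde Q$ be a quadratic form on a subspace $E'$, with $\tilde Q\ge\varphi$ there. Let $\Pi$ be the orthogonal projection onto $E'$. For each $\delta>0$, compactness gives $K$ such that
$$
\tilde Q(\Pi v)+\delta\|v\|^2+K\|v-\Pi v\|^2
$$
belongs to $\mathcal K$. Restricting to $E'$ and letting $\delta\downarrow0$ gives

$$
\tilde Q-\varphi\in\Sigma(h)\quad\text{on the unit sphere of }E'. \tag{9}
$$

**Step 2: embedding the model.** Decompose $E=E_1\oplus E_2$ orthogonally, where $E_2$ is the common kernel of $\xi_1,\xi_2,\xi_3$. Then $\dim E_1=3$ and $\dim E_2=16$.

Take $(Q,L)$ from Proposition 3.2, with $\eta>0$. For $\mu>0$, put $\theta=\mu^3/(2\eta)$ and define $J:V\to E_1$ by
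$$
(\xi_1,\xi_2,\xi_3)(Jf)=\big(\mu x(f),\ \mu y(f),\ \theta L(f)\big).
$$
For fixed $\eta$ and small $\mu$, we have $\|J\|<1$. Given an isometry $R:V\to E_2$, the map
$$
\iota_\varepsilon=J+R(I-J^*J)^{1/2}
$$
is an isometry from $V$ into $E$. It depends analytically on $\varepsilon$.

Define a quadratic form on $\iota_\varepsilon V$ by $\tilde Q(\iota_\varepsilon f)=\theta^2L(f)^2+2\theta\mu^3Q(f)$. Since $\mu^6=2\theta\mu^3\eta$, equations (3) and (8) give
$$
(\tilde Q-\varphi)(\iota_\varepsilon f)=2\theta\mu^3\,\frac{\Phi_{(Q,L,\eta)}(f)}{\|f\|^2}.
$$
For small $\varepsilon>0$, this is nonnegative by Proposition 3.2(i). By (9) and homogeneity,

$$
\Phi_{(Q,L,\eta)}\in\Sigma\Big(f\mapsto\|f\|^2\,h\big(\iota_\varepsilon f/\|f\|\big)\Big). \tag{10}
$$

**Step 3: reaching an analytic point.** Let $v_0=\iota_0a/\|a\|$, with $a$ as in Proposition 3.2(iii). At $v_0$,
$$
\frac{\xi_2}{\xi_1}=u_0,\qquad
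\frac{\xi_1^3}{\xi_3}=\frac{2\eta}{\|a\|^2L(a)},\qquad
\xi_1=\frac{\mu}{\|a\|}.
$$
Here $a$ and $L$ depend only on $(u_0,\eta)$. The Jacobian of these three quantities with respect to $(u_0,\eta,\mu)$ is triangular. Its diagonal entries are nonzero for small $\eta$.

Thus the possible $E_1$-components of $v_0$ contain a nonempty open set. Varying $R$ gives the $E_2$-component every direction. The possible points $v_0$ therefore contain a nonempty open subset of the unit sphere of $E$. Fix $u_0,\eta,\mu,R$ so that the restriction of $h$ to this sphere is analytic at $v_0$.

**Step 4: the contradiction.** Substitute $f=\hat f(\varepsilon,u_0,\eta,t,w)$ in (10). The functions being squared are analytic in $(\varepsilon,t,w)$ near the origin. Put $t=\varepsilon X$ and $w=\varepsilon^2Z$, and divide by $\varepsilon^8$. By Lemma 2.3(ii), the limit is SoS. This contradicts Proposition 3.2(ii). ∎

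*Proof of Theorem 1.1(b).* Impose $(a_{2k-1}+a_{2k})^Ts=0$ for $2\le k\le P/2$. If $P$ is odd, also impose $a_P^Ts=0$. The resulting subspace has dimension $n+1-\lceil P/2\rceil\ge19$. On it,
$$
T[s]^3=(a_1^Ts)^3+(a_2^Ts)^3,
$$
and these two linear forms are independent. So it contains a rank-two section, and Theorem 3.3 applies. ∎

**Remark 3.1 (Diagonal Tensors and Weighted Norms).** A diagonal tensor with $P$ nonzero entries has the form in (b). The change of variables $W^{1/2}s$ preserves that form. The dimension bound holds for all $P\le n$ once $n\ge36$.

**Remark 3.2 (The Obstruction Is Not Computational).** The point $s_*$ fails to be a global minimizer exactly when
$$
w^2\big(m_3(s)-m_3(s_*)\big)+1=0
$$
has a real solution $(s,w)$. In case (b), the left side is a polynomial in $P+3$ functions of degree at most two. For fixed $P$ and rational data, this is decidable in polynomial time by Grigoriev and Pasechnik [12, Thm 1.2].

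## 4 Optimality Conditions for General Tensors

We now show that, in large dimension, every tensor that is not exceptional has a rank-two section. Call a cubic form *split* if it is a product of three real linear forms, possibly zero.

**Lemma 4.1.** *A real cubic form that is split on every two-dimensional subspace is split.*

*Proof.* Assume $T\ne0$, and choose $e$ with $T[e]^3\ne0$. For each $v$, the cubic $\tau\mapsto T[v+\tau e]^3$ has only real roots. If it always has a triple root, then
$$
T[v]^3=\frac{(T[e,e,v])^3}{(T[e]^3)^2},
$$
which is split.

Otherwise, a simple root gives a point $p$ with $T[p]^3=0$ and $T[p,p,e]\ne0$. Take any $u$ with $T[p,p,u]=0$, and write
$$
T[p+\varepsilon e+\beta u]^3=c_3\beta^3+c_2\beta^2+c_1\beta+c_0.
$$
The coefficients satisfy
$$
c_3=T[u]^3,\quad c_2=3T[p,u,u]+O(\varepsilon),\quad c_1=O(\varepsilon),\quad c_0=3\varepsilon T[p,p,e]+O(\varepsilon^2).
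$$
By hypothesis, the discriminant
$$
\Delta=c_2^2c_1^2-4c_3c_1^3-4c_2^3c_0-27c_3^2c_0^2+18c_3c_2c_1c_0
$$
is nonnegative for both signs of $\varepsilon$. Its term of order $\varepsilon$ forces $T[p,u,u]=0$. Then $\Delta=-27c_3^2c_0^2+O(\varepsilon^3)$, which forces $T[u]^3=0$.

So the cubic vanishes on a hyperplane, and equals $\ell q$ with $\ell\ne0$ linear and $q$ quadratic. If $q$ were definite on some plane, it would be definite on a nearby plane not contained in $\ker\ell$. This contradicts the hypothesis. Hence $q$ has at most one positive and one negative eigenvalue, and is a product of two real linear forms. ∎

The next lemma is classical. Its second part is the real cubic case of Birch's argument [2].

**Lemma 4.2.** *(i) A quadratic form on $\mathbb R^{2k}$ is a multiple of $\|\cdot\|^2$ on some $k$-dimensional subspace.*

*(ii) For each $k$ there is $B(k)$ such that every real cubic form in at least $B(k)$ variables vanishes on a $k$-dimensional subspace.*

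*Proof.* (i) Let $\lambda$ lie between the two middle eigenvalues. In an orthonormal eigenbasis, pair each vector from the upper half of the spectrum with one from the lower half. Each pair spans a plane containing a unit vector on which the form equals $\lambda$. These $k$ vectors span the required subspace.

(ii) A real binary cubic has a nontrivial zero, so take $B(1)=2$. For the induction step, fix a subspace $Y$ of dimension $B(k)+1$. The conditions $u\perp Y$ and $T[u,Y,Y]=0$ are linear, and their number depends only on $k$. In large enough dimension they hold on a plane, which contains some $u\ne0$ with $T[u]^3=0$.

By induction, the cubic vanishes on a $k$-dimensional subspace of $\{y\in Y:T[u,u,y]=0\}$. It then vanishes on the span of that subspace and $u$. ∎

**Theorem 4.3 (Existence of a Rank-Two Section).** *Let $n_0=54+2^9B(17)$. If $n\ge n_0$ and $T$ is not exceptional, then $T$ has a rank-two section.*

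*Proof.* **Step 1: a small non-exceptional restriction.** In dimension at least 7, the form $\ell_0$ in Definition 1.2 is unique. Indeed, suppose that $\ell(v)\|v\|^2$ is a difference of two split cubics. It then depends on at most six linear forms, so its derivative along some $w\ne0$ vanishes:
$$
\ell(w)\|v\|^2+2\ell(v)\,w^Tv=0\qquad\text{for all }v.
$$
Taking $v=w$ gives $\ell(w)=0$, and then $\ell=0$.

Fix a 7-dimensional subspace $Y_0$. Suppose that $T$ is exceptional on every subspace of dimension at most 9 containing $Y_0$. By uniqueness, the corresponding forms $\ell_0$ agree on intersections. Any two vectors lie in one such subspace, so these forms define a linear form $\ell_0$ on $\mathbb R^n$.

The cubic $T[v]^3-\ell_0(v)\|v\|^2$ is then split on every plane. By Lemma 4.1 it is split, contrary to the assumption. Hence $T$ is not exceptional on some subspace $Y$ with $\dim Y\le9$.

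**Step 2: adding 17 dimensions.** The vectors $z\perp Y$ with $T[Y,Y,z]=0$ form a subspace of codimension at most $9+45=54$. Within it, apply Lemma 4.2(i) successively to the forms $T[y_i,z,z]$, where the $y_i$ are a basis of $Y$. Then apply Lemma 4.2(ii).

We obtain a 17-dimensional subspace $Z\perp Y$ and a linear form $\ell$ on $Y$ such that, for $y\in Y$ and $z\in Z$,
$$
T[y+z]^3=T[y]^3+\ell(y)\|z\|^2=\big(T[y]^3-\ell(y)\|y\|^2\big)+\ell(y)\|y+z\|^2.
$$
By Step 1, the cubic in parentheses is not split. By Lemma 4.1, it has two nonreal roots on some plane $Y_2\subset Y$. There it is equivalent to $\xi_1^3+\xi_2^3$. Thus $Y_2\oplus Z$ is a rank-two section. ∎

Theorems 3.3 and 4.3 prove Theorem 1.1(a).

## 5 Consequences for SoS Methods and Higher-Order Models

**Corollary 5.1 (No Exact Relaxation).** *Let $T$ have a rank-two section, and fix $\sigma>0$.*

*(i) The set $\mathcal N=\{(f_0,g,H):m_3\ge0\text{ on }\mathbb R^n\}$ is not an LMI set.*

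*(ii) No semidefinite program with a fixed feasible set, and with an objective depending affinely on $(f_0,g,H)$, has infimum $\min m_3$ for all these data.*

*(iii) For every nonzero polynomial $D\ge0$, there are $g,H$ such that $D\cdot(m_3-\min m_3)$ is not SoS.*

*Proof.* (i) The set $\mathcal H(T,\sigma,s_*)$ is a projection of the affine section $m_3(s_*)=0$ of $\mathcal N$. Apply Theorem 3.3.

(ii) By (11) in Appendix A, the affine functions that are nonnegative on the feasible set form an LMI set. Exactness would make $\mathcal N$ an affine preimage of it, contradicting (i).

(iii) Suppose that $D\cdot(m_3-\min m_3)$ is always SoS. Then $H\in\mathcal H(T,\sigma,s_*)$ exactly when $D\cdot(m_3-m_3(s_*))$ is SoS. This describes an LMI set, contradicting Theorem 3.3. ∎

Taking $D=1$ addresses the question from [8]. For $n\ge n_0$, SoS exactness for all $g$ and $H$, at even one value of $\sigma$, forces $T$ to be exceptional.

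**Remark 5.1 (Approximation Remains Possible).** If $Q$ is in the interior of $\mathcal K$, then $\|v\|^4(Q-\varphi)$ is a positive definite form. By Reznick's theorem [15], it becomes SoS after multiplication by a sufficiently high power of $\|v\|^2$. So an increasing sequence of sufficient LMI conditions covers the interior of $\mathcal H$. Under the hypotheses of Theorem 1.1, no such sequence terminates.

The obstruction also passes to AR$p$ models.

**Theorem 5.2 (Higher Orders).** *Let $p\ge3$, and let $\Theta$ be a polynomial of degree at most $p$. Suppose that*
$$
\{(q,\sigma):\ \deg q\le2,\ \sigma>0,\ q(s)+\Theta(s)+\sigma\|s\|^{p+1}\ge0\ \text{ for all }s\}
$$
*is an LMI set. Then, for all $x$ in a dense open set, the restriction $T_x$ of $\nabla^3\Theta(x)$ to $x^\perp$ has no rank-two section. In particular, $T_x$ is exceptional if $n>n_0$.*

*Proof.* Take $h$ from Lemma 2.2, and let $x\ne0$ be a point where $h$ is analytic. Let
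$$
F(v)=q_0(v)+\tfrac16T_x[v]^3+\|v\|^4,\qquad\deg q_0\le2,
$$
be strictly positive on $x^\perp$. We show that $F$ is SoS.

Put $k=(p+1)/2\ge2$ and
$$
\chi(\tau)=(\|x\|^2+\tau)^k-\|x\|^{2k}-k\|x\|^{2k-2}\tau,\qquad c=\tfrac12\chi''(0)>0.
$$
Comparing second derivatives gives $\chi(\tau)\ge\max\{c\tau^2,\tau^k\}$ for $\tau\ge0$.

Let $R_x(v)$ be $\Theta(x+v)$ minus its second-order Taylor polynomial at $x$. For some constant $c'$,
$$
\big|R_x(v)-\tfrac16T_x[v]^3\big|\le c'\chi(\|v\|^2)\qquad(v\in x^\perp).
$$
On $x^\perp$, define
$$
F_\varepsilon(v)=\varepsilon^3q_0(v/\varepsilon)+R_x(v)+\frac{\chi(\|v\|^2)}{c\varepsilon}.
$$
Then $\varepsilon^{-3}F_\varepsilon(\varepsilon v)\to F(v)$. For small $\varepsilon$, we also have
$$
\varepsilon^{-3}F_\varepsilon(\varepsilon v)\ge F(v)-cc'\varepsilon\|v\|^4>0\qquad\text{for all }v\in x^\perp.
$$

Since $\|x+v\|^2=\|x\|^2+\|v\|^2$, the function $F_\varepsilon$ is the restriction to $x+x^\perp$ of a coercive function $q+\Theta+\sigma\|\cdot\|^{p+1}$. Adding a large multiple of $(x^T(s-x))^2$ to $q$ makes that function nonnegative everywhere, without changing its restriction. Hence $F_\varepsilon\in\Sigma(h(x+\cdot))$ on $x^\perp$, and $F$ is SoS by Lemma 2.3(ii).

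By closedness, every nonnegative $F$ of this form is SoS. Corollary 5.1(iii) with $D=1$ shows that $T_x$ has no rank-two section. The last assertion follows from Theorem 4.3. ∎

For example, $\Theta(s)=s_1^p+s_2^p$ admits no such LMI description for any $p\ge3$ and $n\ge20$.

## 6 Conclusions and Future Work

The matrix characterization of global minimizers of regularized quadratics does not extend to the AR3 model. It fails at tensor rank two, and in large dimension it fails for every tensor outside the exceptional family. For these tensors, an exact condition must be nonlinear in $H$ or involve infinitely many inequalities, as (2) does.

We have not proved a full converse. An exact LMI exists for $T[s]^3=\ell_0(s)\|s\|^2$. Whether one exists when a nonzero product $\ell_1\ell_2\ell_3$ is added remains open. Among the rank-$P$ and diagonal models of [7] with $n\ge36$, this leaves only $P=1$. We have not optimized the dimension 19, and our value of $n_0$ is very large.

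## Appendix A Proofs for Section 2.2

*Proof of Lemma 2.2.* Assume that $\mathcal S=\{z:\mathcal A(z)\succeq0\}$ is nonempty. Restrict $z$ to its affine hull, and take a relative interior point $z_0$. The kernel of $\mathcal A(z_0)$ lies in the kernel of $\mathcal A(z)$ for every $z\in\mathcal S$, and hence for every $z$ in the affine hull. Remove this kernel and append a constant diagonal entry 1. We may then assume $\mathcal A(z_0)\succ0$.

By semidefinite duality under strict feasibility, an affine function $\lambda$ satisfies

$$
\lambda\ge0\text{ on }\mathcal S\quad\Longleftrightarrow\quad
\lambda(z)\equiv\langle Y,\mathcal A(z)\rangle\ \text{ for some }Y\succeq0. \tag{11}
$$

For $v\in\Omega$, apply this to $\lambda(z)=F_z(v)$. Let $Y(v)$ be the unique solution of least Frobenius norm. It is semialgebraic in $v$ by the Tarski–Seidenberg theorem. For $z\in\mathcal S$,
$$
F_z(v)=\big\|\mathcal A(z)^{1/2}Y(v)^{1/2}\big\|_F^2 .
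$$
Take $h$ to be the entries of $Y(v)^{1/2}$. ∎

*Proof of Lemma 2.3.* (i) Replace $h$ by a basis of its span on the given set. Choose points $v_j$ for which the vectors $h(v_j)$ form a basis. If $h^T\Gamma_ih$ converges pointwise with $\Gamma_i\succeq0$, its values at these points bound $\Gamma_i$. A convergent subsequence gives a Gram matrix for the limit.

(ii) Each $h_i^\varepsilon(X)$ is a power series in $\varepsilon$ whose coefficients are polynomials in $X$. For each fixed $X$, it converges for small $\varepsilon$.

Choose a maximal subfamily $g_1,\dots,g_l$ that is linearly independent over the field of convergent Laurent series in $\varepsilon$. For small $\varepsilon>0$, the other functions are linear combinations of these, with coefficients independent of $X$. By independence, there are points $X^{(j)}$ such that $\det(g_i(\varepsilon,X^{(j)}))$ is a nonzero power series.

Suppose that the polynomials $g_i(0,\cdot)$ satisfy a relation $\sum_ic_ig_i(0,\cdot)=0$, say with $c_1\ne0$. Replace $g_1$ by $\varepsilon^{-1}\sum_ic_ig_i$. This is again a power series with polynomial coefficients. The span for $\varepsilon>0$ is unchanged, and the order of the determinant drops by one. After finitely many replacements, the polynomials $g_i(0,\cdot)$ are therefore independent.

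Write $G_\varepsilon(X)=g(\varepsilon,X)^T\Gamma_\varepsilon\,g(\varepsilon,X)$ with $\Gamma_\varepsilon\succeq0$. Evaluate at points where the vectors $g(0,X)$ form a basis. As in (i), the matrices $\Gamma_\varepsilon$ are bounded. A limit point $\Gamma\succeq0$ gives
$$
G(X)=g(0,X)^T\Gamma\,g(0,X),
$$
which is a sum of squares of polynomials. ∎
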